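\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\1}{\mathbf{1}}

\title[Series Solution for Optimal Stopping of a Diffusion and its Maximum]{A Series Solution and an Integral Test for Optimal Stopping of a Diffusion and Its Maximum with Borel Rewards and Absorbing Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the optimal stopping problem for a regular linear diffusion and its running maximum, absorbed when the drawdown exceeds a function of the maximum. The boundary, the running reward and the nonnegative terminal reward need only be Borel. We assume that the running reward is absolutely integrable up to absorption and that the diffusion is discounted or transient. On the diagonal, an integral minimized over one scalar determines the gain over never stopping within the sharp factor $2$. This gives a necessary and sufficient test for finiteness. When finite, the gain is the sum of an explicit series. Each term requires a one-variable maximization, a quadrature and running extrema, and the relative error after $n$ steps is at most $2^{1-n}$. Off-diagonal values and nearly optimal threshold rules follow. These results replace the pointwise formula of Egami and Oryu, which we show to be false under its stated hypotheses. An example with a piecewise rational reward shows that the value need not be expressible by finitely many quadratures, exponentials and algebraic operations.
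\end{abstract}

\maketitle
\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; drawdown; excursion theory; Az\'ema--Yor martingales.\\
Mathematics Subject Classification (2020): Primary: 60G40. Secondary: 60J60.}

\section{Introduction}

Let $X$ be a regular diffusion on an open interval, let $S_t=s\vee\sup_{r\le t}X_r$, and let $\zeta$ be the first time that $S-X$ exceeds $b(S)$ or $X$ leaves the interval. We study
\begin{equation}\label{problem}
\bar V(x,s)=\sup_\tau\E^{x,s}\left[\int_0^{\tau\wedge\zeta}e^{-qt}f(X_t,S_t)\diff t+\1_{\{\tau<\zeta\}}e^{-q\tau}g(X_\tau,S_\tau)\right].
\end{equation}
Egami and Oryu \cite{EO} posed this problem for measurable $f$, $g$ and $b$. The difficulty lies in the value on the diagonal $x=s$, from which the rest follows by a concave majorant construction. They represent the diagonal value as a supremum over threshold functions \cite[Proposition 3.1]{EO}. Their main result \cite[Proposition 3.2]{EO} evaluates the supremum by a single maximization at the level $s$, assuming that the reward is nondecreasing in $s$ and that the diffusion satisfies a log-convexity condition. The formula reappears in \cite[Proposition 4.1]{EO2}. It is correct for the Russian option of Shepp and Shiryaev \cite{SS}, but not in general: for geometric Brownian motion with $f=0$ and $g=1$ it returns a value larger than one. Our aim is a formula that holds for all Borel data.

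The approach is as follows. Stopping during the excursions from a level $m$ earns a reward at some rate, and it also increases the rate at which the problem ends. We charge a price $c$ for the second effect and let $\Lambda(c,m)$ be the best net rate, which is an explicit supremum over one variable. The correct price is the unknown diagonal value. We show that if this function is known to lie in a band, then one integration of $\Lambda$ along the middle of the band confines it to a band of half the width.

Most earlier work on $(X,S)$ goes through a nonlinear differential equation. Peskir \cite{Peskir} selects the optimal boundary among its solutions by the maximality principle. Meilijson \cite{Meilijson} characterizes the diagonal value as a minimal solution, for Brownian motion with a constant cost and a monotone reward of the maximum, and Ob\l\'oj \cite{Obloj} unifies the two results. Guo and Zervos \cite{GZ} solve a family of discounted problems, and Rodosthenous and Zervos \cite{RZ} have shown that the maximality principle can select the wrong solution. Alvarez and Matom\"aki \cite{AM} give a numerical scheme based on discretization. Leung and Zhang \cite{LZ} treat a drawdown constraint with a reward depending on $x$. All these works impose regularity or shape conditions on the reward. For rewards depending only on $x$, with no drawdown constraint, Dayanik and Karatzas \cite{DK} give both a general formula and a finiteness criterion. We know of no earlier counterpart of either for general rewards in \eqref{problem}.

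Our contributions concern the gain $V$ over never stopping. We assume throughout that $g\ge0$, that the running reward is absolutely integrable up to $\zeta$, and that $q>0$ or $X$ is transient.
\begin{enumerate}
\item Proposition \ref{prop:test} gives an explicit quantity that lies between $V(s,s)$ and $2V(s,s)$, and so decides whether the value is finite. The factor $2$ is sharp for every diffusion and every boundary that does not absorb at once.
\item Proposition \ref{prop:series}, the main result, expresses any finite $V(s,s)$ as an explicit series. The relative error after $n$ steps is at most $2^{1-n}$, whatever the diffusion, rewards and boundary. Propositions \ref{prop:general} and \ref{prop:strategy} give $V(x,s)$ and nearly optimal rules.
\item Proposition \ref{prop:pointwise} turns formulas of the type in \cite{EO} into valid two-sided bounds. Under continuity and nondegeneracy assumptions, it determines exactly when such a formula holds at all levels above the initial one.
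\end{enumerate}
Running costs of infinite expected total, as in \cite{Meilijson,Obloj,Peskir}, are excluded here, as they are in \cite{EO}. We do not assert that the supremum in \eqref{problem} is attained.

Section \ref{sec:model} sets up the model and Section \ref{sec:solution} solves it. Section \ref{sec:application} identifies the payoffs on the maximum of a geometric Brownian motion that have finite value, and gives an example in which the value is not a Liouvillian function.

\section{Mathematical Model}\label{sec:model}

Let $X$ be a regular diffusion on an open interval $\II$, with no killing inside $\II$, considered up to its exit time $T_\II\le\infty$ from $\II$. It is strong Markov for a filtration satisfying the usual conditions, and $\tau$ ranges over all $[0,\infty]$-valued stopping times of that filtration. We take $q\ge0$, and if $q=0$ we assume that $X$ is transient. For a Borel function $b:\II\to[0,\infty]$ put
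\[
\zeta:=T_\II\wedge\inf\{t<T_\II:S_t-X_t>b(S_t)\}.
\]
The choice $b=\infty$ removes the drawdown constraint. The rewards $f$ and $g\ge0$ are real Borel functions on $\{(x,s)\in\II^2:x\le s\}$, and
\begin{equation}\label{eq:integrable}
\E^{x,s}\int_0^\zeta e^{-qt}|f(X_t,S_t)|\diff t<\infty\qquad\text{for all }x\le s.
\end{equation}
These assumptions are in force in every statement below.

\subsection{Removing the Running Reward}
The value of never stopping is
\[
\bar f(x,s):=\E^{x,s}\int_0^\zeta e^{-qt}f(X_t,S_t)\diff t.
\]
Like \cite{EO}, we treat the potential of $f$ as known, but ours is stopped at $\zeta$. Since $S$ is locally constant where $X<S$, the infimum defining $\zeta$ can be taken over rational times. Hence $\zeta$ is a Borel functional of $s$ and the path, and $\bar f$ is Borel.

By the strong Markov property, the expectation in \eqref{problem} equals $\bar f(x,s)+\E^{x,s}[\1_{\{\tau<\zeta\}}e^{-q\tau}(g-\bar f)(X_\tau,S_\tau)]$. We may replace $\tau$ by $\infty$ on the event where $g-\bar f$ is negative at time $\tau$. Therefore $\bar V=\bar f+V$, where
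\begin{equation}\label{eq:V}
V(x,s):=\sup_\tau\E^{x,s}\left[\1_{\{\tau<\zeta\}}e^{-q\tau}h(X_\tau,S_\tau)\right],\qquad h:=(g-\bar f)^+.
\end{equation}
We call the expectation in \eqref{eq:V} the \emph{gain} of $\tau$. An integrable Borel rebate paid when the drawdown boundary is crossed can be included in $\bar f$ with no other change.

\subsection{Facts on Diffusions and Measurable Selection}
Let $\psi$ and $\varphi$ be the positive functions for which the expected discount factor on first reaching $x'$ from $x$ (zero if $x'$ is never reached) is $\psi(x)/\psi(x')$ for $x\le x'$ and $\varphi(x)/\varphi(x')$ for $x\ge x'$. They are continuous, and $F:=\psi/\varphi$ is an increasing homeomorphism of $\II$ onto $(0,\infty)$. The processes $e^{-qt}\psi(X_t)$ and $e^{-qt}\varphi(X_t)$, stopped on leaving a compact subinterval, are martingales. See \cite{BS,DK}. Set
\[
Y:=F(X),\qquad M:=F(S),\qquad H(y,m):=\frac{h(F^{-1}(y),F^{-1}(m))}{\varphi(F^{-1}(y))},
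\]
and $T_m:=\inf\{t:Y_t\ge m\}$. Define $a(F(s)):=F(s-b(s))$ if $s-b(s)\in\II$, and $a(F(s)):=0$ otherwise. The drawdown boundary is crossed when $Y<a(M)$.

We use the change of measure of \cite{DK,EO} in a localized form. For $0<\delta<Y_0\le M_0<N$, let $\eta$ be the exit time of $Y$ from $(\delta,N)$, which is finite. Let $\p^\varphi$ have density $e^{-q\eta}\varphi(X_\eta)/\varphi(x)$ with respect to $\p^{x,s}$. Then $Y_{t\wedge\eta}$ is a bounded continuous $\p^\varphi$-martingale, and
\begin{equation}\label{eq:change}
\E^{x,s}\left[\1_{\{\tau<\zeta\wedge\eta\}}e^{-q\tau}h(X_\tau,S_\tau)\right]=\varphi(x)\,\E^\varphi\left[\1_{\{\tau<\zeta\wedge\eta\}}H(Y_\tau,M_\tau)\right].
\end{equation}
A regular diffusion has no interval of constancy. By the Dambis--Dubins--Schwarz theorem, $Y$ on $[0,\eta]$ is therefore, under $\p^\varphi$, a continuous and strictly increasing time change of a Brownian motion run until it leaves $(\delta,N)$.

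We also need the following consequence of the Jankov--von Neumann theorem and the measurability of analytic sets \cite[Theorems 18.1 and 21.10]{Kechris}.
\begin{itemize}
\item[(S)] If $B\subset\R^2$ is Borel, its projection on the first axis is Lebesgue measurable, and there is a Borel function $y$ with $(m,y(m))\in B$ for almost every $m$ in the projection.
\end{itemize}

\section{Explicit Solution}\label{sec:solution}

\subsection{When $S_0=X_0$}
Fix $X_0=S_0=s$ and put $m_0:=F(s)$. Define
\[
\lambda(m):=\frac1{m-a(m)},\qquad
\rho:=\sup\Big\{m\ge m_0:\int_{m_0}^m\lambda<\infty\Big\},\qquad
D(m):=\exp\Big(-\int_{m_0}^m\lambda\Big),
\]
and $\JJ:=[m_0,\rho)$. For $m\in\JJ$ and $a(m)<y<m$, let
\begin{equation}\label{eq:data}
\kappa(y,m):=\frac1{m-y}-\lambda(m),\qquad R(y,m):=\frac{D(m)H(y,m)}{m-y},
\end{equation}
and put $\kappa=R=0$ at $y=a(m)$. The solution will be written in terms of
\begin{equation}\label{eq:Lambda}
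G(m):=D(m)H(m,m),\qquad \Lambda(c,m):=\sup_{a(m)<y<m}\big(R(y,m)-c\,\kappa(y,m)\big)^+,\quad c\ge0,
\end{equation}
where an empty supremum is zero. The function $\Lambda$ takes values in $[0,\infty]$ and is nonincreasing in $c$. If $c(\cdot)$ is Borel, then $m\mapsto\Lambda(c(m),m)$ is Lebesgue measurable by (S). We denote this function by $\Lambda[c]$.

A \emph{rule} from level $r\in\JJ$ is a pair $(y,\theta)$. Here $\theta\in[r,\rho]$, and $y$ is a Borel function such that $a(m)\le y(m)\le m$ and $1/(m-y(m))$ is integrable on compact subsets of $[r,\theta]\cap\JJ$. The rule prescribes stopping at
\[
\tau(y,\theta):=T_\theta\wedge\inf\{t:Y_t<y(M_t)\}.
\]
With $K(m):=\int_r^m\kappa(y(k),k)\diff k$, put
\begin{equation}\label{eq:J}
J_r(y,\theta):=\int_r^\theta e^{-K(m)}R(y(m),m)\diff m+\1_{\{\theta<\rho\}}e^{-K(\theta)}G(\theta),\qquad u(r):=\sup_{(y,\theta)}J_r(y,\theta).
\end{equation}

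The first lemma is the excursion calculation of \cite{EO}, with a target level $\theta$ added. The law behind it goes back to Lehoczky \cite{Lehoczky}.

\begin{lemma}\label{lem:rule}
Almost surely, $M_t<\rho$ for all $t<\zeta$. In particular, $V(s,s)=0$ if $\rho=m_0$. If $\rho>m_0$ and $(y,\theta)$ is a rule from $m_0$, the gain of $\tau(y,\theta)$ is $\varphi(s)J_{m_0}(y,\theta)$.
\end{lemma}

\begin{proof}
The events and stopped positions involved are unaffected by a continuous, strictly increasing time change. Using \eqref{eq:change} and letting $\delta\downarrow0$, $N\uparrow\infty$, we may thus assume that $Y$ is a Brownian motion, with lifetime its hitting time of $0$, and that $q=0$ and $\varphi=1$. The levels $m$ and depths $z$ of the Brownian excursions below the maximum form a Poisson random measure with intensity $z^{-2}\diff m\diff z$ \cite[Chapter XII]{RY}.

Excursions that go below $a(m)$ occur at rate $\lambda(m)$. If $\rho<\infty$, it follows that $\zeta\le T_m$ a.s.\ for each $m>\rho$. Since $T_m\downarrow T_\rho$ a.s.\ as $m\downarrow\rho$, we get $\zeta\le T_\rho$.

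Excursions that go below $y(m)$ occur at the locally integrable rate $1/(m-y(m))=\lambda+\kappa$. The level of the first one has density $D(m)e^{-K(m)}/(m-y(m))$ on $(m_0,\theta)$. If this level is $m$, the rule stops at $(y(m),m)$, and it does so strictly before $\zeta$ exactly when $y(m)>a(m)$. This gives the integral in \eqref{eq:J}. If $\theta<\rho$, then with probability $D(\theta)e^{-K(\theta)}$ there is no such excursion below level $\theta$. The rule then stops at $T_\theta$, and $T_\theta<\zeta$ a.s.\ because $\lambda$ is integrable near $\theta$. This gives the last term.
\end{proof}

From now on we assume $\rho>m_0$, except in Section \ref{sec:general}. To bound the gain of an arbitrary stopping time we use the martingales of Az\'ema and Yor \cite{AY}, through the identity \eqref{eq:rogers} below, which appears in Rogers \cite{Rogers}.

\begin{lemma}\label{lem:upper}
If $c:\JJ\to[0,\infty)$ is Borel and $c\ge G$, then
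\[
\frac{V(s,s)}{\varphi(s)}\le\Gamma(c):=\sup_{m\in\JJ}\Big\{c(m)+\int_{m_0}^m\Lambda[c]\Big\}.
\]
\end{lemma}

\begin{proof}
Assume that $A:=\Gamma(c)$ is finite. Choose a finite Borel function $p\ge0$ and a Borel null set $Z$ such that $p=\Lambda[c]$ and $\lambda<\infty$ off $Z$. Put
\[
z(m):=A-\int_{m_0}^mp\ \ge c(m),\qquad w:=z/D.
\]
The function $w$ is locally absolutely continuous. We take as its derivative $w'=(\lambda z-p)/D$ off $Z$ and $w'=0$ on $Z$. Let $\ell(y,m):=w(m)-w'(m)(m-y)$. Then $\ell(m,m)\ge H(m,m)$ for every $m\in\JJ$. For $m\notin Z$ and $a(m)\le y<m$,
\begin{equation}\label{eq:tangent}
\frac{D(m)\ell(y,m)}{m-y}=\kappa(y,m)z(m)+p(m)\ge R(y,m).
\end{equation}
So $\ell\ge0$ at these points, and $\ell\ge H$ if $y>a(m)$.

Let $\tau$ be a stopping time, take $N<\rho$, and put $\sigma:=\tau\wedge\zeta\wedge\eta$. For $k\ge m_0$, optional sampling at $T_k\wedge\sigma$ and $\sigma$ gives $\E^\varphi[Y_\sigma-k;\,M_\sigma\ge k]=0$. Equivalently, $\E^\varphi[M_\sigma-Y_\sigma;\,M_\sigma\ge k]=\E^\varphi(M_\sigma-k)^+$. Hence, as measures on $[m_0,N]$,
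\begin{equation}\label{eq:rogers}
\E^\varphi[M_\sigma-Y_\sigma;\,M_\sigma\in{\rm d}m]=\p^\varphi(M_\sigma\ge m)\diff m.
\end{equation}
Integrating $w'$ against \eqref{eq:rogers} gives $\E^\varphi\ell(Y_\sigma,M_\sigma)=w(m_0)=A$. The same identity shows that $\{Y_\sigma<M_\sigma,\ M_\sigma\in Z\}$ is a null event.

We have $Y_\sigma\ge a(M_\sigma)$, since otherwise $Y<a(M)$ would already hold just before $\sigma$. On $\{Y_\sigma=a(M_\sigma)<M_\sigma\}$ we have $\zeta=\sigma$ a.s., because a regular diffusion immediately goes below its starting point. Consequently
\[
\1_{\{\tau<\zeta\wedge\eta\}}H(Y_\tau,M_\tau)\le\ell(Y_\sigma,M_\sigma)\quad\text{a.s.}
\]
Thus the left side of \eqref{eq:change} is at most $\varphi(s)A$. Let $\delta\downarrow0$ and $N\uparrow\rho$. By Lemma \ref{lem:rule} and monotone convergence, the gain of $\tau$ is at most $\varphi(s)A$.
\end{proof}

The next lemma shows that $u$ itself is the best choice of $c$.

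\begin{lemma}\label{lem:u}
The function $u$ is nonincreasing and $u\ge G$. If $u(m_0)<\infty$, then $\Lambda[u]\le-u'$ a.e., and so
\begin{equation}\label{eq:super}
\int_r^m\Lambda[u]\le u(r+)-u(m)\le u(r)-u(m),\qquad m_0\le r<m<\rho.
\end{equation}
\end{lemma}

\begin{proof}
The choice $\theta=r$ gives $u(r)\ge G(r)$. Following a rule $(y,m)$ from $r$ to $m<\rho$ and an arbitrary rule afterwards, we get
\begin{equation}\label{eq:concat}
u(r)\ge\int_r^me^{-K(k)}R(y(k),k)\diff k+e^{-K(m)}u(m).
\end{equation}
With $y=a$ this says that $u$ is nonincreasing.

Let $u(m_0)<\infty$, and let $(y,\theta)$ be a rule from $m_0$ with $\theta<\rho$. Both $\kappa$ and $R$ are then integrable along $y$. Subtract $u(r)$ in \eqref{eq:concat}, divide by $m-r$ and let $m\downarrow r$. Lebesgue's differentiation theorem gives
\begin{equation}\label{eq:ae}
R(y(r),r)-u(r)\kappa(y(r),r)\le-u'(r)\quad\text{for a.e. }r<\theta.
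\end{equation}
Suppose that $\Lambda[u]>-u'$ on a set of positive measure. Apply (S), using a Borel version of $u'\le0$. We obtain a Borel set $E$ of positive measure and a Borel function $y$, with $a(r)<y(r)<r$ on $E$, for which the inequality in \eqref{eq:ae} fails throughout $E$. Shrinking $E$, we may assume that $E\subset[m_0,\theta)$ with $\theta<\rho$ and that $r-y(r)$ is bounded away from zero on $E$. Setting $y=a$ off $E$ gives a rule that contradicts \eqref{eq:ae}.
\end{proof}

Lemma \ref{lem:rule} gives $V(s,s)\ge\varphi(s)u(m_0)$. If $u(m_0)$ is finite, then $\Gamma(u)\le u(m_0)$ by \eqref{eq:super}, and Lemma \ref{lem:upper} gives the reverse inequality. Moving the initial level from $m_0$ to $r\in\JJ$ leaves $\rho$ and $\kappa$ unchanged and divides $R$ and $G$ by $D(r)$. This proves the following.

\begin{proposition}\label{prop:dual}
If $r=F(s')\in\JJ$, then $V(s',s')=\varphi(s')u(r)/D(r)$. Moreover,
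\begin{equation}\label{eq:dual}
u(r)=\min_c\ \sup_{r\le m<\rho}\Big\{c(m)+\int_r^m\Lambda[c]\Big\},
\end{equation}
where $c$ ranges over the finite Borel functions on $[r,\rho)$ with $c\ge G$.
\end{proposition}

Thus threshold rules with a target level give the same supremum as all stopping times, for arbitrary Borel data. The target term in \eqref{eq:J} is absent from \cite[Proposition 3.1]{EO}. It cannot be dropped, as one sees by taking $H=0$ off the diagonal.

Both \eqref{eq:J} and \eqref{eq:dual} still optimize over functions. Restricting \eqref{eq:dual} to constants gives the explicit number
\begin{equation}\label{eq:Phi}
\Phi:=\inf\Big\{c+\int_{m_0}^\rho\Lambda(c,m)\diff m:\ \sup_\JJ G\le c<\infty\Big\},\qquad\inf\emptyset=\infty.
\end{equation}

\begin{proposition}[Integral test]\label{prop:test}
We have
\[
\tfrac12\,\varphi(s)\,\Phi\le V(s,s)\le\varphi(s)\,\Phi.
\]
In particular, $V(s,s)<\infty$ if and only if $G$ is bounded on $\JJ$ and $\int_\JJ\Lambda(c,m)\diff m<\infty$ for some constant $c$. For every $X$, $q$, $b$ and $s$ with $\rho>m_0$, each of the two bounds is attained by a problem with $f=0$ and $0<V(s,s)<\infty$.
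\end{proposition}

\begin{proof}
The upper bound is Lemma \ref{lem:upper}. If $c:=u(m_0)$ is finite, then $c\ge u\ge G$, and \eqref{eq:super} gives $\int_\JJ\Lambda(c,m)\diff m\le\int_\JJ\Lambda[u]\le c$. Hence $\Phi\le2u(m_0)$. The finiteness criterion follows because $\Lambda$ is nonincreasing in $c$.

For sharpness, note that with $f=0$ any finite nonnegative Borel $G$ and $R$ arise from some $g$. Let $z$ be smooth and nonincreasing on $\JJ$, with $z(m_0)=1$ and $z(\rho-)=0$, and take $G=z$. If $R=0$, then $\Phi=u(m_0)=1$. If $R=\kappa z-z'$ for $a(m)<y<m$, then $\Lambda(c,m)=-z'(m)$ for a.e.\ $m$ and all $c\ge z(m)$. In this case $\Phi=2$, whereas $1=G(m_0)\le u(m_0)\le\Gamma(z)=1$.
\end{proof}

The expression \eqref{eq:Phi} is modeled on the bound $c+\sum_i\E(\xi_i-c)^+$ in Samuel-Cahn's proof \cite{SC} of the prophet inequality for independent variables $\xi_i$. Here the excursions play the role of those variables.

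We now pass to the exact value. Suppose that $\Phi<\infty$, and put $\epsilon_n:=2^{-n}\Phi$. Define functions on $\JJ$ by $v_0(r):=\sup_{r\le m<\rho}G(m)$ and, for $n\ge1$,
\begin{equation}\label{eq:recursion}
\begin{aligned}
P_n(r,m)&:=\int_r^m\Lambda\big(v_{n-1}(k)+\epsilon_n,\,k\big)\diff k\in[0,\infty],\\
v_n(r)&:=\sup_{r\le\theta<\rho}\min\Big\{v_{n-1}(\theta)+P_n(r,\theta),\ \ \epsilon_n+\inf_{r\le m<\theta}\big[v_{n-1}(m+)+P_n(r,m)\big]\Big\}.
\end{aligned}
\end{equation}

\begin{proposition}[Series solution]\label{prop:series}
Suppose that $\Phi<\infty$, or equivalently that $V(s,s)<\infty$. Then each $v_n$ is nonincreasing, so that \eqref{eq:recursion} is well defined. For $n\ge1$ we have, everywhere on $\JJ$,
\begin{equation}\label{eq:band}
0\le v_n-v_{n-1}\le2^{-n}\Phi,\qquad v_n\le u\le v_n+2^{-n}\Phi.
\end{equation}
Consequently, for every $s'$ with $m=F(s')\in\JJ$,
\begin{equation}\label{eq:series}
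\bar V(s',s')=\bar f(s',s')+\frac{\varphi(s')}{D(m)}\Big(v_0(m)+\sum_{n=1}^\infty\big(v_n(m)-v_{n-1}(m)\big)\Big),
\end{equation}
and
\[
(1-2^{1-n})\,V(s,s)\le\varphi(s)\,v_n(m_0)\le V(s,s).
\]
\end{proposition}

\begin{proof}
The function $v_0$ is nonincreasing, and Lemma \ref{lem:u} and Proposition \ref{prop:test} give $G\le v_0\le u\le v_0+\epsilon_0$. Fix $n\ge1$ and write $v=v_{n-1}$, $\epsilon=\epsilon_n$ and $c=v+\epsilon$. Assume inductively that $v$ is nonincreasing and
\[
G\le v\le u\le c+\epsilon.
\]
Let $\mu(r,\theta)$ be the minimum in \eqref{eq:recursion}. For fixed $r$, write $P(m)=P_n(r,m)=\int_r^m\Lambda[c]$, so that
\[
\mu(r,\theta)=\min\Big\{v(\theta)+P(\theta),\ \inf_{r\le m<\theta}[c(m+)+P(m)]\Big\}.
\]

\emph{Step 1: $v\le v_n\le c$, and $v_n$ is nonincreasing.}
We have $\mu(r,r)=v(r)$. For $\theta>r$, the choice $m=r$ gives $\mu(r,\theta)\le c(r+)\le c(r)$. Hence $v\le v_n\le c$. Now let $r'<r\le\theta$. Replacing $r$ by $r'$ can only increase the integrals. Each new point $m\in[r',r)$ in the infimum contributes at least $c(m+)\ge c(r)\ge\mu(r,\theta)$. So $\mu(r',\theta)\ge\mu(r,\theta)$, and $v_n(r')\ge v_n(r)$.

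\emph{Step 2: $v_n\le u$.}
Suppose that $\mu(r,\theta)>u(r)$ for some $\theta$. Let
\[
m^*:=\sup\{m\in[r,\theta]:u\le c\text{ on }[r,m)\}.
\]
On $[r,m^*)$ we have $\Lambda[c]\le\Lambda[u]$, so $P(m^*)\le u(r)-u(m^*)$ by \eqref{eq:super}. If $m^*<\theta$, then
\[
c(m^*+)\ge\mu(r,\theta)-P(m^*)>u(m^*).
\]
Since $c$ and $u$ are nonincreasing, $c>u$ on some interval $[m^*,m^*+\delta)$, contrary to the definition of $m^*$. So $m^*=\theta$. But then $\mu(r,\theta)\le v(\theta)+P(\theta)\le u(\theta)+P(\theta)\le u(r)$, a contradiction.

\emph{Step 3: $u\le v_n+\epsilon$.}
Fix $r$ and a number $A>v_n(r)$. It suffices to show that $u(r)\le A+\epsilon$. The set
\[
\Sigma:=\{\theta\in[r,\rho):c(m+)+P(m)\ge A\text{ for all }m\in[r,\theta)\}
\]
is an interval that contains $r$ and is closed in $[r,\rho)$. For $\theta\in\Sigma$, the second entry of $\mu(r,\theta)$ is at least $A$, so the first must be less than $A$. Therefore
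\begin{equation}\label{eq:onSigma}
c(\theta)+P(\theta)<A+\epsilon,\qquad\theta\in\Sigma.
\end{equation}
If $\Sigma=[r,\rho)$, then \eqref{eq:dual} gives $u(r)\le A+\epsilon$.

Otherwise $\Sigma=[r,m^*]$ with $m^*<\rho$, and there are points $k_j\ge m^*$ with $k_j\to m^*$ and $c(k_j+)+P(k_j)<A$. As $u\le c+\epsilon$ and $P$ is nondecreasing, $u(k_j+)+P(m^*)<A+\epsilon$. The function $m\mapsto u(m+)$ is right-continuous, so
\[
u(m^*+)+P(m^*)\le A+\epsilon.
\]
Let $\tilde c$ equal $c$ on $\Sigma$ and $u$ on $(m^*,\rho)$. Then $\tilde c\ge G$. For $m>m^*$, \eqref{eq:super} gives
\[
\tilde c(m)+\int_r^m\Lambda[\tilde c]=P(m^*)+u(m)+\int_{m^*}^m\Lambda[u]\le P(m^*)+u(m^*+)\le A+\epsilon.
\]
Together with \eqref{eq:onSigma} and \eqref{eq:dual}, this again gives $u(r)\le A+\epsilon$.

This completes the induction and proves \eqref{eq:band}. The other assertions follow from Proposition \ref{prop:dual} and the inequality $\Phi\le2u(m_0)$.
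\end{proof}

\begin{remark}
The proof of \eqref{eq:band} works with any finite upper bound for $u(m_0)$ in place of $\Phi$, so the infimum in \eqref{eq:Phi} need not be computed. The sup--inf expression in \eqref{eq:recursion} is adapted from the formula of Kruk, Lehoczky, Ramanan and Shreve \cite{KLRS} for the two-sided Skorokhod map. It reflects the integral of $\Lambda$, run backwards in the level, between $v_{n-1}$ and $v_{n-1}+\epsilon_n$. The right limits allow for integrals that jump to infinity.
\end{remark}

\subsection{Special Cases}\label{sec:special}
In some problems $u$ can be recognized directly. The following comparison serves this purpose.

\begin{lemma}\label{lem:compare}
Let $\Phi<\infty$. Suppose that $z\ge0$ is nonincreasing and locally absolutely continuous on $\JJ$, that $-z'\le\Lambda[z]$ a.e.\ on $\{z>G\}$, and that $z(\rho-)\le u(\rho-)$. Then $z\le u$.
\end{lemma}

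\begin{proof}
Put $d=z-u$. Since $-u$ is nondecreasing, $d(m)-d(r)\ge\int_r^md'$ for $r\le m$, and $d(m+)\ge d(m)$. On $\{d>0\}$ we have $z>u\ge G$, so $d'\ge\Lambda[u]-\Lambda[z]\ge0$ a.e.\ there. Suppose that $d(r)>0$, and let $m^*=\rho\wedge\inf\{m>r:d(m)\le0\}$. Then $d\ge d(r)$ on $[r,m^*]\cap\JJ$. If $m^*<\rho$, the inequalities $d(m^*+)\ge d(m^*)>0$ contradict the definition of $m^*$. If $m^*=\rho$, we contradict $z(\rho-)\le u(\rho-)$.
\end{proof}

\begin{corollary}\label{cor:terminal}
Let $\Phi<\infty$. Then $u(\rho-)$ equals
\[
c_\infty:=\inf\Big\{c\ge0:\ G\le c\text{ on }[r,\rho)\text{ and }\int_r^\rho\Lambda(c,m)\diff m<\infty\text{ for some }r\in\JJ\Big\}.
\]
Suppose that $z\ge G$ is locally absolutely continuous and $-z'\ge\Lambda[z]$ a.e., with equality a.e.\ on $\{z>G\}$. Then $z\ge u$, and $z=u$ if and only if $z(\rho-)=c_\infty$.
\end{corollary}

\begin{proof}
If $c$ belongs to the set above, \eqref{eq:dual} gives $u(r)\le c+\int_r^\rho\Lambda(c,m)\diff m$ for $r$ near $\rho$, and hence $u(\rho-)\le c$. Conversely, every $c>u(\rho-)$ belongs to the set, by Lemma \ref{lem:u}. The inequality $z\ge u$ follows from \eqref{eq:dual}, and the last assertion from Lemma \ref{lem:compare}.
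\end{proof}

Next we examine formulas that use only one level at a time. Suppose that $b>0$ everywhere. Call a positive function $w\in C^1(\JJ)$ a \emph{gauge} if $w'\le\lambda w$ and $D(m)w(m)\to0$ as $m\uparrow\rho$. Its tangent $\ell_w(y,m):=w(m)-w'(m)(m-y)$ is positive for $a(m)<y\le m$. Put
\[
C_w(m):=\sup_{a(m)<y\le m}\frac{H(y,m)}{\ell_w(y,m)},
\]
and consider the pointwise formula
\begin{equation}\label{eq:pointwise}
V(s',s')=\varphi(s')\,w(m)\,C_w(m),\qquad m=F(s').
\end{equation}
For smooth $\varphi$ and $F$, the choice $w\circ F=-1/\varphi'$ gives
\[
\frac{w(F(s))}{\ell_w(F(x),F(s))}=\frac{F'(s)\varphi'(s)}{\varphi''(s)[F(s)-F(x)]+F'(s)\varphi'(s)},
\]
which is the factor $Q$ of \cite[Proposition 3.2]{EO}. When this $w$ is a gauge, $f=0$ and $g$ is continuous, the formula stated there is therefore \eqref{eq:pointwise}. Part (i) below is analogous to the Collatz--Wielandt bounds for a Perron eigenvalue.

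\begin{proposition}\label{prop:pointwise}
Let $b>0$ and let $w$ be a gauge.
\begin{enumerate}
\item[(i)] We have $\displaystyle\inf_\JJ C_w\le\frac{V(s,s)}{\varphi(s)w(m_0)}\le\sup_\JJ C_w$.
\item[(ii)] Suppose also that $H$ is continuous, that $C_w$ is finite and continuous, and that $H(m,m)<w(m)C_w(m)$ on $\JJ$. Then \eqref{eq:pointwise} holds for all $m\in\JJ$ if and only if $C_w$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $z=Dw$ is positive, nonincreasing and locally absolutely continuous, with $z(\rho-)=0$. As in \eqref{eq:tangent}, for a.e.\ $m$, all $y\in(a(m),m)$ and all $C\ge0$,
\begin{equation}\label{eq:gauge}
R-Cz\kappa=-Cz'+\frac{D\,(H-C\ell_w)}{m-y}.
\end{equation}

(i) If $C=\sup C_w$ is finite, then $Cz\ge G$ and $\Lambda[Cz]\le-Cz'$. Hence $u(m_0)\le\Gamma(Cz)\le Cw(m_0)$. For the lower bound, we may assume $\Phi<\infty$ and take $0<C<\inf C_w$. Where $Cz>G$, some $y<m$ satisfies $H>C\ell_w$, so $\Lambda[Cz]\ge-Cz'$ a.e.\ on that set. Lemma \ref{lem:compare} gives $Cz\le u$.

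(ii) Sufficiency follows from (i), applied from each level. Conversely, suppose that $u=C_wz$. Then $u$ is continuous and $u>G$. A maximizing sequence for $C_w(m)$ stays away from $y=m$, so \eqref{eq:gauge} with $C=C_w(m)$ gives $\Lambda[u]=-C_wz'$ a.e. We claim that $u$ is locally absolutely continuous with $-u'=\Lambda[u]$. Granting this, $C_w=u/z$ is locally absolutely continuous and $zC_w'=u'-C_wz'=0$ a.e., as required.

To prove the claim, note that each point of $\JJ$ has a relative neighborhood $[r,r']$ and a $\delta>0$ such that $D(m)H(y,m)\le u(r')-\delta$ for $m\in[r,r']$ and $m-\delta<y\le m$. Let $c\in[u(r'),u(r)]$. For such $m$ and $y\in(a(m),m)$ with $y>m-\delta$, the quantity
\[
R-c\kappa=\frac{DH-c}{m-y}+c\lambda
\]
is positive only if $1/(m-y)<u(r)\lambda/\delta$. So only points with $\kappa\le L(m):=(1+u(r)\lambda(m))/\delta$ contribute to $\Lambda(c,m)$. It follows that $\Lambda(\cdot,m)$ is $L(m)$-Lipschitz on $[u(r'),u(r)]$, where $L$ is integrable on $[r,r']$.

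Put $\tilde u(m)=u(r')+\int_m^{r'}\Lambda[u]$, so that $G\le u(r')\le\tilde u\le u$ on $[r,r']$. Apply \eqref{eq:dual} from level $m$ to the function equal to $\tilde u$ up to $r'$ and to $u$ afterwards. With \eqref{eq:super}, this gives
\[
u(m)\le\tilde u(m)+\int_m^{r'}L\,(u-\tilde u).
\]
Gronwall's inequality yields $u=\tilde u$ on $[r,r']$, which proves the claim.
\end{proof}

\begin{remark}[Failure of the pointwise formula]\label{rem:counter}
Let $X$ be a geometric Brownian motion with drift coefficient $\mu$, and let $q>\max(\mu,0)$. Then $\varphi(x)=x^{\gamma_0}$ and $\psi(x)=x^{\gamma_1}$, with $\gamma_0<0$ and $\gamma_1>1$. Take $b=\infty$, $f=0$ and a positive continuous reward $g=g(s)$. Put
\[
\alpha=\frac{-\gamma_0}{\gamma_1-\gamma_0},\qquad\nu=\frac{1-\gamma_0}{\gamma_1-\gamma_0},\qquad C_*=\max_{0<k\le1}\frac{k^\alpha}{1-\nu+\nu k}.
\]
Here $0<\alpha<\nu<1$, and $C_*>1$ because the last ratio has derivative $\alpha-\nu$ at $k=1$. The function $w$ of \cite{EO} is a multiple of $m^\nu$, which is a gauge since $D(m)=m_0/m$. For $w=m^\nu$ we find $C_w(F(s))=C_*g(s)/s$, and \eqref{eq:pointwise} reads $V(s,s)=C_*g(s)$.

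By Proposition \ref{prop:pointwise}(ii), this holds at all levels $s'\ge s$ if and only if $g(s')/s'$ is constant there, that is, only for the Russian option. The failure can also be seen directly. For $g=1$ or $g(s)=1-e^{-s}$ we have $V\le1$, whereas $C_*g(s)>1$ for large $s$. Both hypotheses of \cite[Proposition 3.2]{EO} hold in these examples: $g$ is nondecreasing, and $\varphi(s)\varphi'(s+\epsilon)/(\varphi(s+\epsilon)\varphi'(s))=s/(s+\epsilon)<1$.
\end{remark}

\subsection{General Solution}\label{sec:general}
For $x<s$ we use the concave majorant construction of \cite{DK,EO}, and check that it needs no regularity. Write $y=F(x)$ and $m_0=F(s)$. Let $\hat H$ equal $H(\cdot,m_0)$ on $(a(m_0),m_0)$, and put $\hat H(m_0)=V(s,s)/\varphi(s)$.

\begin{proposition}\label{prop:general}
Let $x<s$. If $y\le a(m_0)$, then $V(x,s)=0$. Otherwise, with $0\cdot\infty=0$,
\begin{equation}\label{eq:general}
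V(x,s)=\varphi(x)\sup_{a(m_0)<y_1\le y<y_2\le m_0}\frac{(y_2-y)\hat H(y_1)+(y-y_1)\hat H(y_2)}{y_2-y_1}.
\end{equation}
\end{proposition}

\begin{proof}
In the first case $\zeta=0$ a.s. In the second, stop when $Y$ leaves $(y_1,y_2)$, except that a nearly optimal rule is followed if the exit is at $m_0$. This proves the inequality $\ge$ in \eqref{eq:general}.

For the converse, assume that the supremum $W$ is finite. It is the value at $y$ of the least concave majorant of $\hat H$. Hence there is an affine function $\ell\ge\hat H\ge0$ on $(a(m_0),m_0]$ with $\ell(y)=W$. Let $\tau$ be a stopping time, $T=T_{m_0}$, $\sigma=\tau\wedge\zeta\wedge T$ and $E=\{\sigma=T<\infty\}$. The results of Section 3.1 hold for any filtration as in Section \ref{sec:model}. If $E$ is not null, we may therefore apply them to the process after $T$, under the probability with density proportional to $e^{-qT}\1_E$. So the part of the gain that comes from $E$ is at most $\E^{x,s}[e^{-qT}\1_E]V(s,s)$. The whole gain is then at most
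\[
\E^{x,s}\big[\1_{\{\sigma<T_\II\}}e^{-q\sigma}\varphi(X_\sigma)\ell(Y_\sigma)\big].
\]
The process $e^{-qt}\varphi(X_t)\ell(Y_t)$ is a linear combination of $e^{-qt}\varphi(X_t)$ and $e^{-qt}\psi(X_t)$, and it is nonnegative up to $\sigma$. Localization and Fatou's lemma bound the last expectation by $\varphi(x)\ell(y)=\varphi(x)W$.
\end{proof}

If $\rho>m_0$ and $\Phi<\infty$, replacing $\hat H(m_0)$ by $v_n(m_0)$ in \eqref{eq:general} gives $V(x,s)$ with relative error at most $2^{1-n}$.

\subsection{Solution Method}
It remains to construct nearly optimal rules from $(s,s)$. Choose $A>0$ and an integer $n\ge1$ with $(1+1/n)A<u(m_0)$. Every positive $A<u(m_0)$ qualifies when $n$ is large. Put $\epsilon=A/n$ and $c_k=A-(k-1)\epsilon$. For $k=1,2,\dots$, as long as $m_{k-1}<\rho$, let
\[
m_k:=\sup\Big\{m\in[m_{k-1},\rho):\int_{m_{k-1}}^m\Lambda(c_k,r)\diff r\le\epsilon\Big\},
\]
and set $c=c_k$ on $[m_{k-1},m_k)$. End the construction as soon as one of the following cases occurs, checking them in this order.
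\begin{enumerate}
\item[(a)] $G(\theta)>c_k$ for some $\theta\in[m_{k-1},m_k)$. Take this $\theta$ as the target.
\item[(b)] $m_k<\rho$ and $\int_{m_{k-1}}^{m_k}\Lambda[c]<\epsilon$. Take any $\theta\in(m_k,\rho)$, and set $c=c_k$ on $[m_k,\theta)$ as well.
\item[(c)] $k=n$ and $m_n<\rho$. Take $\theta=m_n$.
\end{enumerate}
At level $m<\theta$, the threshold is chosen to maximize, or nearly maximize,
\[
\Delta(y,m):=R(y,m)-c(m)\kappa(y,m).
\]

\begin{proposition}\label{prop:strategy}
Let $0<(1+1/n)A<u(m_0)$. The construction ends in case {\rm(a)}, {\rm(b)} or {\rm(c)} with $k\le n$. There are rules $(y_j,\theta)$ from $m_0$ such that $0\le\Delta(y_j(m),m)\to\Lambda[c](m)$ for a.e.\ $m<\theta$, and every such sequence satisfies
\[
\liminf_{j\to\infty}J_{m_0}(y_j,\theta)\ge A.
\]
In particular, if $(y,\theta)$ is a rule and $y(m)$ maximizes $\Delta(\cdot,m)$ over $[a(m),m)$ for a.e.\ $m<\theta$, then its gain is at least $\varphi(s)A$.
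\end{proposition}

\begin{proof}
By monotone convergence, $\int_{m_{k-1}}^{m_k}\Lambda[c]\le\epsilon$. If none of the cases occurs, then $m_k=\rho$ for some $k\le n$ and $c\ge G$ on $\JJ$. Then $\Gamma(c)\le A+\epsilon<u(m_0)$, contrary to \eqref{eq:dual}.

Let $\Lambda_j(m)$ be the supremum of $\Delta(\cdot,m)$ over $\{a(m)\}\cup(a(m),m-1/j]$. Then $\Lambda_j\uparrow\Lambda[c]$. By (S), we can choose a Borel $y_j(m)$ in this set with $\Delta(y_j(m),m)\ge(\min(\Lambda_j(m),j)-1/j)^+$ a.e. Since $1/(m-y_j(m))\le\max(j,\lambda(m))$, these are rules with the required property.

Put $p=\Lambda[c]$ on $[m_0,\theta)$, with one exception. In case (b) we have $\int_{m_k}^\theta\Lambda[c]=\infty$, since otherwise $m_k$ could be increased. On $[m_k,\theta)$ we then truncate $\Lambda[c]$ at a constant so large that $\int_{m_k}^\theta p\ge A$. In all cases $p$ is integrable. Let $z(m)=A-\int_{m_0}^mp$. Each stage before the last has integral exactly $\epsilon$, so $z\le c$ on $[m_0,\theta)$. Also $z(\theta)\le G(\theta)$, because $z(\theta)\le c_k$ in case (a) and $z(\theta)\le0$ in the other two cases. Integration by parts of $e^{-K}z$ gives
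\begin{align*}
J_{m_0}(y_j,\theta)&=A+\int_{m_0}^\theta e^{-K}(R-\kappa z-p)\diff m+e^{-K(\theta)}\big(G(\theta)-z(\theta)\big)\\
&\ge A-\int_{m_0}^\theta\big(p(m)-\Delta(y_j(m),m)\big)^+\diff m.
\end{align*}
The last integrand lies between $0$ and $p$ and tends to zero a.e., so the integral tends to zero.
\end{proof}

\section{Application}\label{sec:application}

\subsection{Payoffs on the Maximum with a Drawdown Limit}
Let $X$ be a geometric Brownian motion and $q>0$, so that $\varphi(x)=x^{\gamma_0}$ and $\psi(x)=x^{\gamma_1}$ with $\gamma_0<0<\gamma_1$. A perpetual contract pays $g(S_\tau)$ on exercise, where $g\ge0$ is Borel. It is cancelled when $X$ falls below the fraction $\beta\in[0,1)$ of its maximum. Thus $f=0$ and $b(s)=(1-\beta)s$, the boundary used in \cite[Section 4]{EO}. Put
\[
k_0:=\beta^{\gamma_1-\gamma_0},\qquad\gamma:=\gamma_0+\frac{\gamma_1-\gamma_0}{1-k_0}.
\]

\begin{proposition}
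The value $V(1,1)$ is finite if and only if
\[
\sup_{s\ge1}\frac{g(s)}{s^\gamma}<\infty\quad\text{and}\quad\int_1^\infty\Big(\frac{g(s)}{s^\gamma}\Big)^p\,\frac{{\rm d}s}{s}<\infty,
\]
where $p=1$ if $\beta>0$, and $p=(\gamma_1-\gamma_0)/\gamma_1$ if $\beta=0$.
\end{proposition}

\begin{proof}
Here $m=s^{\gamma_1-\gamma_0}$, $a(m)=k_0m$, $\rho=\infty$, $D(m)=m^{-1/(1-k_0)}$ and $G(m)=g(s)s^{-\gamma}$. With $\alpha=-\gamma_0/(\gamma_1-\gamma_0)\in(0,1)$ and $y=km$,
\[
m\Lambda(c,m)=\sup_{k_0<k<1}\frac1{1-k}\Big(G(m)k^\alpha-c\,\frac{k-k_0}{1-k_0}\Big)^+.
\]
By Proposition \ref{prop:test} we may assume that $G$ is bounded, and it suffices to consider $c>2\sup G$.

Let $\beta>0$. Letting $k\downarrow k_0$ gives a lower bound, and using $k^\alpha\le1$ and $c\ge G$ gives an upper bound:
\[
\frac{k_0^\alpha\,G(m)}{1-k_0}\le m\Lambda(c,m)\le\frac{G(m)}{1-k_0}.
\]
Let $\beta=0$, so that $p=1/(1-\alpha)$. The expression $Gk^\alpha-ck$ is positive only for $k<(G/c)^p\le1/2$, and its supremum is $(1-\alpha)\alpha^{p-1}G^pc^{1-p}$. So $m\Lambda(c,m)$ lies between this number and twice this number.

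In both cases $\Lambda(c,\cdot)$ is integrable exactly when $\int_1^\infty G(m)^p\diff m/m<\infty$.
\end{proof}

For example, without a drawdown limit the payoff $s^{\gamma_1}(1+\log s)^{-r}$, $s\ge1$, has finite value exactly when $r>\gamma_1/(\gamma_1-\gamma_0)$. With $\beta>0$, the payoff $s^\gamma(1+\log s)^{-r}$ has finite value exactly when $r>1$. Boundedness of $g/\psi$ at infinity, which is the condition at the upper boundary for rewards depending on $x$ \cite{DK}, is thus not enough for rewards depending on the maximum.

\subsection{A Value That Is Not Liouvillian}
A function is \emph{Liouvillian} if it is obtained from rational functions by finitely many algebraic operations, exponentials and indefinite integrals. The last example shows that \eqref{eq:series} cannot in general be replaced by a finite formula of this kind.

\begin{proposition}
Let $X$ be a standard Brownian motion on $\II=(0,\infty)$, with $q=0$, $f=0$ and $b=\infty$. Consider the continuous reward
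\[
g(x,s)=\Big(\frac{x}{2s^2}-\frac{x^2}{4s(s-x)}\Big)^+\quad(x<s),\qquad g(s,s)=0.
\]
Let $Z(s)=\sqrt s\,I_1(2/\sqrt s)$, where $I_1$ is the modified Bessel function. Then
\[
V(s,s)=\frac1{2s}+\frac{sZ'(s)}{Z(s)},\qquad s\ge1,
\]
and this function is not Liouvillian.
\end{proposition}

\begin{proof}
We have $\varphi=1$, $F(x)=x$ and $a=0$. Take $m_0=1$, so that $D(m)=1/m$ and $G=0$. As $y$ runs through $(0,m)$, the rate $\kappa=y/(m(m-y))$ runs through $(0,\infty)$, and $R=\kappa\,(\frac1{2m^2}-\frac\kappa4)^+$. Hence
\[
\Lambda(c,m)=\Big(\Big(\frac1{2m^2}-c\Big)^+\Big)^2,
\]
and $\Phi<\infty$. The expansion $Z(m)=\sum_{j\ge0}m^{-j}/(j!\,(j+1)!)$ shows that $Z''=Z/m^3$ and $Z'<0<Z$, and that $Z'/Z\to0$ as $m\to\infty$. Therefore $z=1/(2m^2)+Z'/Z$ satisfies
\[
-z'=(Z'/Z)^2=\Lambda[z],\qquad z(\infty)=0,
\]
and in particular $z>0$. Since $c_\infty=0$, Corollary \ref{cor:terminal} gives $u=z$, and so $V(s,s)=sz(s)$.

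If this function were Liouvillian, so would be $Z=\exp\int Z'/Z$, and hence $I_1$. By Liouville's theorem, Bessel's equation has a nonzero Liouvillian solution only when its order is half an odd integer \cite[Chapter IV]{Watson}. The order here is $1$.
\end{proof}

\end{document}
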